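\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The Gardner problem for second-order type 2 phase-locked loops
with a piecewise-linear phase detector: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A second-order type 2 phase-locked loop with a continuous piecewise-linear
(zigzag) phase detector characteristic is considered. A short proof is given of
the exact formulae of Kuznetsov et al.\ for its lock-in and conservative
lock-in frequencies. One identity, valid for a node, a degenerate node, a focus
and a saddle alike, replaces the case-by-case integration of the separatrix.
\end{abstract}

\section{Introduction}

A phase-locked loop (PLL) is a feedback circuit that makes a voltage-controlled
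oscillator (VCO) follow the phase of a reference signal. The loop is of type 2
if its filter contains one integrator. After a jump of the reference frequency,
a second-order loop of this type returns to an equilibrium, but its phase error
may run through whole periods on the way. The Gardner problem \cite{Gardner}
asks for the lock-in range, the range of frequencies in which this cycle
slipping does not occur. A rigorous formulation is given in \cite{LKYY}, and
the sinusoidal phase detector (PD) is studied in \cite{TAC}.

For piecewise-linear PD characteristics the answer is known exactly. Huque and
Stensby \cite{HS} treated the triangular characteristic when the locked state
is a focus. Aleksandrov et al.\ \cite{AKLYY} found the lock-in frequency for a
node, a degenerate node and a focus by solving the linear equations in each
case. Kuznetsov et al.\ \cite{Source} obtained both the lock-in frequency and
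its conservative version for the characteristic \eqref{eq:pd} below with any
slope $k>1/\pi$, again by a separate integration in each case.

This note reproves the two theorems of \cite{Source} for the same range of
parameters. On each linear piece of the characteristic, a quadratic form of the
state varies exponentially in time, and the elapsed time is an elementary
integral. This gives one identity, which is applied to three arcs of a
separatrix. The type of the locked state matters only at the end, when
$\int dr/(r^2-D)$ is written out. The quadratic form is a classical inverse
integrating factor. The idea of using such factors to avoid spectral cases in
piecewise-linear systems is due to Carmona and Fern\'andez-S\'anchez
\cite{CF}; their theorems are not needed here.

\section{Mathematical Model and Stability Analysis}

Let $\theta$ be the phase error, $x$ the state of the loop filter
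$(1+s\tau_2)/(s\tau_1)$, and $\omega$ the difference between the reference
frequency and the free-running VCO frequency. The baseband model is
\begin{equation}\label{eq:model}
\frac{dx}{dt}=v(\theta),\qquad
\frac{d\theta}{dt}=\omega-\frac{K_{\rm vco}}{\tau_1}\bigl(x+\tau_2v(\theta)\bigr),
\qquad K_{\rm vco},\tau_1,\tau_2>0 .
\end{equation}
The PD characteristic $v$ is the odd $2\pi$-periodic function with
\begin{equation}\label{eq:pd}
v(\theta)=
\begin{cases}
k\theta, & 0\le\theta\le 1/k,\\[2pt]
\dfrac{\pi-\theta}{\pi-1/k}, & 1/k\le\theta\le\pi,
\end{cases}
\qquad k>\frac1\pi .
\end{equation}
We use the constants
\begin{equation}\label{eq:abc}
a=\tau_2\sqrt{\frac{K_{\rm vco}}{\tau_1}},\qquad
\Delta=a^2-\frac4k,\qquad
b=\sqrt{|\Delta|},\qquad
c=\sqrt{\Delta+4\pi}>a .
\end{equation}
Put $u=\frac{\tau_2}{a}\omega-\frac{a}{\tau_2}x$ and take $at/\tau_2$ as the
new time. Then \eqref{eq:model} assumes the Li\'enard form
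\begin{equation}\label{eq:sys}
\dot\theta=u-av(\theta),\qquad \dot u=-v(\theta).
\end{equation}
The right-hand side is globally Lipschitz, so solutions are unique and exist
for all times. The system is invariant under $\theta\mapsto\theta+2\pi$ and
under $(\theta,u)\mapsto(-\theta,-u)$. Its equilibria are $(\pi m,0)$,
$m\in\mathbb Z$.

\subsection{Local stability analysis}\label{sec:local}

Over a linear piece of the characteristic with slope $\kappa$, use the
coordinates $v=v(\theta)$ and
\[
p=2u-av=u+\dot\theta .
\]
From $\dot v=\kappa\dot\theta$ and $\dot p=-2v-a\dot v$ we get
\begin{equation}\label{eq:lin}
\dot v=\frac\kappa2\,(p-av),\qquad
\dot p=\frac\kappa2\,(Dv-ap),\qquad
D=a^2-\frac4\kappa .
\end{equation}
The eigenvalues of this system are $\frac\kappa2(-a\pm\sqrt D)$. On a rising
piece, $\kappa>0$ and $D=\Delta<a^2$, so the equilibria with even $m$ are
asymptotically stable. On a falling piece, $\kappa<0$ and $D=c^2>a^2$, so the
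equilibria with odd $m$ are saddles. The stable line of a saddle is $p=cv$, on
which $\dot v=\frac\kappa2(c-a)v$.

\subsection{Global stability analysis}\label{sec:global}

The standard Lyapunov function for this model (see, e.g., \cite{Source}) is
$V=u^2+2\int_0^\theta v(\sigma)\,d\sigma$. It is $2\pi$-periodic in $\theta$,
and
\begin{equation}\label{eq:V}
u^2\le V\le u^2+\pi,\qquad \dot V=-2av^2\le0 .
\end{equation}
Hence every forward trajectory is bounded on the cylinder
$(\theta\bmod2\pi,\,u)$. By LaSalle's invariance principle \cite{LaSalle}, a
bounded forward trajectory approaches the largest invariant subset of
$\{\dot V=0\}$. On a trajectory in this subset $v=0$, so $\theta$ is constant
and $u=0$. As the equilibria are isolated, \emph{every solution of
\eqref{eq:sys} tends to an equilibrium}. In engineering terms, the pull-in
range is infinite, so it does not restrict the lock-in range.

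\section{The lock-in range and the conservative lock-in range}

A solution is said to \emph{slip a cycle} if
$\sup_{t>0}|\theta(t)-\theta(0)|\ge2\pi$.

\begin{definition}[\cite{LKYY,Source}]\label{def:lock}
The \emph{lock-in range} $[0,\omega_l)$ is the largest interval $[0,\Omega)$
with the following property. Whenever $|\omega_0|,|\omega_1|<\Omega$, the
solution of \eqref{eq:model} with $\omega=\omega_1$ that starts at a stable
equilibrium of \eqref{eq:model} with $\omega=\omega_0$ tends to an equilibrium
and does not slip a cycle. The \emph{conservative lock-in range}
$[0,\omega_l^c)$ is defined in the same way, except that the initial
equilibrium may also be a saddle.
\end{definition}

The following statements are Theorems 1 and 2 of \cite{Source}. In both,
$K_{\rm vco},\tau_1,\tau_2>0$ and $k>1/\pi$ are arbitrary, and $a,b,c$ are
given by \eqref{eq:abc}.

\begin{theorem}\label{th:1}
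For model \eqref{eq:model} with characteristic \eqref{eq:pd},
\begin{equation}\label{eq:wl}
\omega_l=\frac{a\sqrt\pi}{2\tau_2}\cdot
\begin{cases}
\bigl(\frac{c+b}{c-b}\bigr)^{\frac a{2b}}, & a^2k>4,\\[4pt]
\exp\bigl(\frac a{2\sqrt\pi}\bigr), & a^2k=4,\\[4pt]
\exp\bigl(\frac ab\arctan\frac bc\bigr), & a^2k<4 .
\end{cases}
\end{equation}
\end{theorem}

\begin{theorem}\label{th:2}
For model \eqref{eq:model} with characteristic \eqref{eq:pd},
\begin{equation}\label{eq:wc}
\omega_l^c=\frac12\sqrt{\frac{K_{\rm vco}}{\tau_1}
\Bigl(d+\frac{c-a}2\Bigr)^{\frac{c-a}c}
\Bigl(d-\frac{c+a}2\Bigr)^{\frac{c+a}c}},
\end{equation}
where $d$ is the unique solution of
\begin{equation}\label{eq:d}
\begin{cases}
\bigl(d-\frac{a-b}2\bigr)^{\frac{b-a}b}\bigl(d-\frac{a+b}2\bigr)^{\frac{b+a}b}
=\pi\bigl(\frac{c+b}{c-b}\bigr)^{\frac ab},\quad d>\frac{a+b}2,
& a^2k>4,\\[6pt]
d=\frac a2\Bigl(1+1\big/W\bigl(\frac a{2\sqrt\pi}\,e^{-a/(2\sqrt\pi)}\bigr)\Bigr),
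& a^2k=4,\\[6pt]
\bigl(d^2-ad+\frac1k\bigr)\exp\bigl(\frac{2a}b\arctan\frac b{a-2d}\bigr)
=\pi\exp\bigl(\frac{2a}b\arctan\frac bc\bigr),\quad d>\frac a2,
& a^2k<4 .
\end{cases}
\end{equation}
For $z>0$, the Lambert function $W(z)$ is the positive root of $We^W=z$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app}. The two frequencies are
proportional to the heights of one separatrix of \eqref{eq:sys} over $\theta=0$
and $\theta=-\pi$, and these heights are read off from a first integral of
\eqref{eq:lin}.

\section{Conclusions}

All cases of Theorems \ref{th:1} and \ref{th:2} come from the single set of
relations \eqref{eq:main} below. In particular, the three lines of
\eqref{eq:wl} are the one formula
\[
\omega_l=\frac{a\sqrt\pi}{2\tau_2}
\exp\Bigl(a\int_c^\infty\frac{dr}{r^2-a^2+4/k}\Bigr).
\]

The formulae \eqref{eq:wl}--\eqref{eq:d} are not new. Neither are the lock-in
domain bounded by separatrices and the plan of following a separatrix backwards
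from its saddle \cite{LKYY,HS,AKLYY,Source}. What changes is the way the
separatrix is followed. The proof in \cite{Source}, after \cite{HS}, separates
variables with the ratio $\dot\theta/\theta$, which is infinite on the line
$\theta=0$ crossed by the separatrix. It uses four antiderivatives, three
comparisons with eigenlines, three matchings of constants across $\theta=0$,
and separate arguments for the uniqueness and location of $d$.

Here the ratio is $v/p$, which is finite on the whole separatrix by
\eqref{eq:V}. Thus there is no singular line and no change of branch. The
comparisons with eigenlines and the bounds on $d$ reduce to the fact that a
solution of $\dot N=-a\kappa N$ keeps its sign, and one derivative gives the
uniqueness of $d$. The appendix also derives the separatrix criterion from
Definition~\ref{def:lock}, a step that \cite{Source} takes from the phase
portrait.

\appendix
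\section{Proof of Theorem \ref{th:1} and Theorem \ref{th:2}}\label{app}

\paragraph{Step 1. The separatrix.}
Let $\Gamma$ be the unique trajectory of \eqref{eq:sys} that tends to the
saddle $(\pi,0)$ from the side $\theta<\pi$. Over $[1/k,\pi)$ it is the stable
line $p=cv$, that is, $u=hv$ with $h=\frac{c+a}2>a$. There $u>0$ and
$\dot\theta=(h-a)v>0$.

Since $h^2-ah=\pi-1/k$, at $\theta=1/k$ we have $V=h^2+1/k=\pi+ah$. By
\eqref{eq:V}, $u^2\ge ah$ at all earlier times. By continuity $u\ge\sqrt{ah}$
at those times, and so $\dot\theta\ge\sqrt{ah}-a>0$. Therefore $\Gamma$ is a
graph $u=U(\theta)$ over $(-\infty,\pi)$, and
\begin{equation}\label{eq:pos}
u>0,\qquad \dot\theta>0,\qquad p=u+\dot\theta>0\qquad\text{on }\Gamma .
\end{equation}
Moreover $U(-\pi)<U(0)$, because $\dot u=-v>0$ over $(-\pi,0)$.

\paragraph{Step 2. Cycle slipping.}
We show that
\begin{equation}\label{eq:red}
\omega_l=\frac a{2\tau_2}\,U(0),\qquad
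\omega_l^c=\frac a{2\tau_2}\,U(-\pi).
\end{equation}
A switch from $\omega_0$ to $\omega_1$ starts \eqref{eq:sys} at a point
$(\theta_0,u_0)$ with $\theta_0\in\pi\mathbb Z$ and
$u_0=\tau_2(\omega_1-\omega_0)/a$. Switches within $(-\Omega,\Omega)$ produce
exactly the values $|u_0|<2\tau_2\Omega/a$. The case $u_0=0$ is trivial. By the
symmetries we may take $u_0>0$, with $\theta_0=0$ for a stable equilibrium and
$\theta_0=-\pi$ for a saddle. Every solution converges and $U(-\pi)<U(0)$, so
it suffices to prove that a cycle is slipped if $u_0>U(\theta_0)$ and is not
slipped if $u_0<U(\theta_0)$.

Let $u_0<U(\theta_0)$, and put
$L=\{|\theta|<\pi,\ -U(-\theta)<u<U(\theta)\}$. The boundary of $L$ consists of
arcs of $\pm\Gamma$ and two saddles, which the solution cannot meet by
uniqueness, and of two vertical segments, on which $\dot\theta=u$ points into
$L$. So the solution lies in $L$ for all $t>0$. It is not on $\pm\Gamma$, so
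its limit is not $(\pm\pi,0)$ and must be the origin. No cycle is slipped.

Let $u_0>U(\theta_0)$. While $\theta<\pi$ the solution stays above $\Gamma$.
The only equilibrium it could approach from this region is $(\pi,0)$, and this
is impossible off $\Gamma$. So it reaches $\theta=\pi$, with $u>0$. Over
$[\pi,2\pi]$ we have $v\le0$, hence $\dot u\ge0$ and $\dot\theta\ge u$. Thus
$\theta$ reaches $2\pi$ and a cycle is slipped. This proves \eqref{eq:red}.

\paragraph{Step 3. One identity for all linear pieces.}
For $q>0$ with $q^2>D$, put
\[
E_D(q)=\exp\Bigl(2a\int_q^\infty\frac{dr}{r^2-D}\Bigr).
\]

\begin{lemma}\label{lem}
Let an arc of a trajectory of \eqref{eq:lin}, on which $p>0$, have the
endpoints $(v,p)=(0,2Y)$ and $(v,p)=(\pm1,q)$, in either order. Then $q^2>D$
and
\[
Y^2=\frac{q^2-D}4\,E_D(q)^{\pm1}.
\]
\end{lemma}

\begin{proof}
Put $N=p^2-Dv^2$ and $w=v/p$. By \eqref{eq:lin},
\[
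\dot N=-a\kappa N,\qquad \dot w=\frac\kappa2\,(1-Dw^2).
\]
Since $N=4Y^2>0$ at one endpoint, $N>0$ on the whole arc. Hence $q^2>D$, and
$1-Dw^2=N/p^2>0$ on the arc. The two equations now show that
\[
N\exp\Bigl(2a\int_0^w\frac{ds}{1-Ds^2}\Bigr)
\]
is constant. Equate its values at $w=0$ and $w=\pm1/q$, and substitute
$s=\pm1/r$.
\end{proof}

On $\Gamma$ we have $p=c$ at $\theta=1/k$. Let $q$ be the value of $p$ at
$\theta=-1/k$. By \eqref{eq:pos}, the lemma applies to the arcs of $\Gamma$
over $[0,1/k]$, $[-1/k,0]$ and $[-\pi,-1/k]$. As $c^2-\Delta=4\pi$, it gives,
respectively,
\begin{equation}\label{eq:main}
U(0)^2=\pi E_\Delta(c),\qquad
U(0)^2=\frac{q^2-\Delta}{4E_\Delta(q)},\qquad
U(-\pi)^2=\frac{q^2-c^2}{4E_{c^2}(q)},
\end{equation}
together with $q>c$. The middle equation determines $q$ uniquely in the
interval $\{q>0,\ q^2>\Delta\}$, because its right-hand side has logarithmic
derivative $2(q+a)/(q^2-\Delta)>0$.

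\paragraph{Step 4. The explicit formulae.}
For $\beta>0$,
\[
E_{\beta^2}(q)=\Bigl(\frac{q+\beta}{q-\beta}\Bigr)^{a/\beta},\qquad
E_0(q)=e^{2a/q},\qquad
E_{-\beta^2}(q)=\exp\Bigl(\frac{2a}\beta\arctan\frac\beta q\Bigr).
\]
Note that $\Delta$ has the sign of $a^2k-4$, and that $c=2\sqrt\pi$ if
$\Delta=0$. So \eqref{eq:red} and the first equation of \eqref{eq:main} give
\eqref{eq:wl}, which is Theorem~\ref{th:1}.

Now define $d$ by $q=2d-a$. The conditions $q>0$, $q^2>\Delta$ mean
$d>\frac{a+b}2$ if $\Delta>0$, and $d>\frac a2$ otherwise. For $0<\beta<q$,
\[
\frac{q^2-\beta^2}{4E_{\beta^2}(q)}
=\Bigl(d-\frac{a-\beta}2\Bigr)^{\frac{\beta-a}\beta}
 \Bigl(d-\frac{a+\beta}2\Bigr)^{\frac{\beta+a}\beta}.
\]
With $\beta=c$, this turns \eqref{eq:red} and the last equation of
\eqref{eq:main} into \eqref{eq:wc}. It remains to see that the equation for
$q$,
\[
\frac{q^2-\Delta}{4E_\Delta(q)}=\pi E_\Delta(c),
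\]
is \eqref{eq:d}. For $\Delta>0$, take $\beta=b$ above. For $\Delta<0$, use
$\frac14(q^2-\Delta)=d^2-ad+\frac1k$. For $\Delta=0$, the equation is
equivalent to $\frac aq\,e^{a/q}=\frac a{2\sqrt\pi}\,e^{-a/(2\sqrt\pi)}$, so
$a/q$ is the value of $W$ in \eqref{eq:d}, and $d=\frac a2(1+q/a)$. This proves
Theorem~\ref{th:2}. \qed

\end{document}
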